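# What the Gradient Flow of a Stochastic Inverse Problem Remembers of Its Initial Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** An under-determined stochastic inverse problem has many solutions, and the Wasserstein gradient flow of the Kullback–Leibler misfit selects one according to its initial guess. For a linear forward map, Li, Wang and Yang showed that the flow keeps the null-space marginal of that guess. We ask what is kept when the map is nonlinear, the data are revised repeatedly, and each run starts from the previous reconstruction. Our forward maps are submersions from a closed manifold to a torus of dimension at least two. We first prove that the flow has a unique global smooth solution when the initial misfit is small. We then show that for an open dense set of maps nothing is kept: arbitrarily small revisions of the data, undone at the end, move any smooth positive solution arbitrarily close to any other. Finally, for every such submersion, we determine the closure of the set of attainable reconstructions. In the linear case it is given by Blackwell's order on experiments.

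## 1. Introduction

This paper concerns the memory of a solver for inverse problems with a random parameter. Our question is:

> *If the data are revised several times and then restored, which reconstructions can the gradient flow return?*

The question arises whenever a reconstruction is updated as measurements come in. If the problem is under-determined, the result may depend on the whole history of the data.

For a deterministic linear problem $\mathsf Au=y$, it does not. Gradient descent never changes the null-space component of $u$, so restoring the data restores the reconstruction.

Li, Wang and Yang [13] consider a random parameter. Given a forward map $\mathcal G$ and a data distribution $\rho_y^*$, they seek a distribution $\rho$ with $\mathcal G_\sharp\rho=\rho_y^*$. Their solver is the Wasserstein gradient flow of $\mathrm{KL}(\mathcal G_\sharp\rho\,|\,\rho_y^*)$:

$$
\partial_t\rho=\operatorname{div}\big(\rho\,\nabla(p\circ\mathcal G)\big),\qquad p=\log\frac{\mathcal G_\sharp\rho}{\rho_y^*}. \tag{1.1}
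$$

For linear under-determined $\mathcal G$, they prove that an equilibrium, if reached, fits the data and has the null-space marginal of the initial guess [13, Theorem 4.2]. This leaves open whether anything else is retained, and what replaces that marginal for nonlinear $\mathcal G$.

Two features make these questions difficult. Direct Sobolev estimates for (1.1) lose a derivative, so even the existence of a smooth reconstruction needs proof. Also, the data steer all particles through one function $p$ of the data variable, so particles with the same output cannot be given different instructions.

Our contributions are the following.

1. We prove that (1.1) has a unique global smooth solution for small initial misfit, and that it converges exponentially (Theorem 3.1).
2. For an open dense set of forward maps, we prove that arbitrarily small closed loops of data carry any smooth positive solution arbitrarily close to any other, in $C^\infty$ (Theorem 4.1). The conservation law of [13] therefore has no analogue for these maps.
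3. For every forward map in our class, we identify the Wasserstein closure of the attainable reconstructions (Theorem 4.5).

Section 2 discusses related subjects. Section 3 treats the equation, and Section 4 proves the results on memory. Section 5 works out three examples, and Section 6 concludes.

## 2. Comparisons with Related Subjects

### 2.1. Stochastic Inversion and Cross-Diffusion

Li, Oprea, Wang and Yang [12] continue [13] with a study of stability, regularization, and the equilibria and convergence of the flow for fixed data. We know of no earlier treatment of repeated runs, or of smooth well-posedness of (1.1) for nonlinear under-determined maps.

Equation (1.1) resembles a cross-diffusion system. Each point of a fiber of $\mathcal G$ acts as a species with its own mobility, and all species share the pressure $p$. For finitely many species, Druet, Hopf and Jüngel [6] construct local classical solutions through a hyperbolic–parabolic normal form. Elbar [7] obtains global weak solutions for two species in one dimension. Here there is a continuum of species with matrix mobilities. We estimate high derivatives in the Wasserstein tangent norm, using a calculation familiar from Otto and Westdickenberg [16].

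### 2.2. Holonomy and Control

The deterministic phenomenon is known in robotics: a redundant arm under pseudo-inverse control need not return to its posture when its hand traces a loop [11, 17].

For distributions, Agrachev and Caponigro [3] and Khesin and Lee [10] prove controllability along bracket-generating distributions. The closest work is that of Abdelgalil and Georgiou [1] on the holonomy of optimal transport. They show, among other things, that flows of horizontal gradient fields generate a dense group of diffeomorphisms under a bracket condition. In all these results the controls are arbitrary functions of the full state. Ours depend only on the lower-dimensional output, and must be produced by solving (1.1).

We borrow the approximation of flows by Lie brackets from geometric control [4]. Our genericity argument follows those of Lobry [14] and Aeyels [2].

## 3. Gradient Flow Formulation and Well-posedness

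### 3.1. Setting

The parameter space is a closed connected Riemannian manifold $M$ of dimension $m$, for example a flat torus. The data space is $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with $2\le n<m$. The map $\mathcal G:M\to\mathbb T^n$ is a smooth submersion, which is the nonlinear form of the full-rank assumption in [13]. Constants may always depend on $M$ and $\mathcal G$.

Put

$$
X_i=\nabla\mathcal G_i,\qquad B_{ij}=\langle X_i,X_j\rangle .
$$

The mobility matrix $B(u)$ is positive definite. A vector field $w$ on $\mathbb T^n$ has the *horizontal lift*

$$
w^{\mathrm h}=\sum_i\big(B^{-1}(w\circ\mathcal G)\big)_iX_i,\qquad d\mathcal G(w^{\mathrm h})=w\circ\mathcal G .
$$

Push-forward of densities and pull-back of functions by $\mathcal G$ are bounded in $C^s$ and $H^s$ for all integers $s\ge0$.

Let $\mathcal P_+$ denote the smooth positive probability densities. A *run* is a smooth positive solution of (1.1) on $[0,\infty)$, with data in $\mathcal P_+(\mathbb T^n)$, that converges in $C^\infty$ to an element of $\mathcal P_+(M)$. A *reconstruction from $\rho$* is the outcome of finitely many runs, the first starting at $\rho$ and each later one at the previous limit. The data may differ from run to run.

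### 3.2. Smooth Solutions

Fix an integer $s_0>m/2+2$. For an initial density $\rho^0$, write

$$
\varepsilon_s=\|\mathcal G_\sharp\rho^0/\rho_y^*-1\|_{H^s}.
$$

**Theorem 3.1.** *For all $\rho^0\in\mathcal P_+(M)$ and $\rho_y^*\in\mathcal P_+(\mathbb T^n)$, equation (1.1) has a unique local smooth positive solution. For every $R$ there is $\varepsilon>0$ such that, if*

$$
\|\log\rho^0\|_{H^{s_0}}\le R,\qquad\|\log\rho_y^*\|_{C^{s_0+1}}\le R,\qquad\varepsilon_{s_0}\le\varepsilon,
$$

*then the solution is global. It converges exponentially in every $H^s$ to some $\rho^\infty\in\mathcal P_+(M)$ with $\mathcal G_\sharp\rho^\infty=\rho_y^*$.*

If $\rho\in H^s$, parabolic regularity places $p$ in $H^{s+1}$, whereas transporting $\rho$ in $H^s$ would require $H^{s+2}$. We recover the missing derivative through the choice of norm.

For $g$ of mean zero, solve $-\operatorname{div}(\rho\nabla\phi)=g$ and set

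$$
\|g\|_\rho^2=\int\rho|\nabla\phi|^2=\max_\psi\Big(2\int g\psi-\int\rho|\nabla\psi|^2\Big).
$$

This norm is equivalent to the $H^{-1}$ norm. Differentiation and integration by parts give, for any vector field $W$,

$$
\frac12\frac{d}{dt}\|g\|_\rho^2=\int\phi\,\partial_tg-\frac12\int|\nabla\phi|^2\partial_t\rho,
$$

$$
\int\phi\operatorname{div}(gW)=-\int\rho\langle\nabla_{\nabla\phi}W,\nabla\phi\rangle+\frac12\int|\nabla\phi|^2\operatorname{div}(\rho W).
$$

Hence a solution of $\partial_tg=\operatorname{div}(gW+\rho\nabla Q+V)$ satisfies

$$
\frac12\frac{d}{dt}\|g\|_\rho^2\le-\int gQ+C\big(\|W\|_{C^1}+\|\partial_t\rho\|_\infty\big)\|g\|_\rho^2+C\|V\|_{L^2}\|g\|_\rho, \tag{3.1}
$$

where $C$ depends on $\|\log\rho\|_{C^1}$.

Choose vector fields $Z_1,\dots,Z_L$ spanning every tangent space, with $Z_i=e_i^{\mathrm h}$ for $i\le n$ and $d\mathcal G(Z_i)=0$ for $i>n$. Let $D_if=\operatorname{div}(fZ_i)$. For a word $\alpha$, with the convention $\partial_i=0$ for $i>n$, we have

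$$
\mathcal G_\sharp D^\alpha f=\partial^\alpha\mathcal G_\sharp f,\qquad Z^\alpha(p\circ\mathcal G)=(\partial^\alpha p)\circ\mathcal G. \tag{3.2}
$$

Define

$$
\mathcal E_s(\rho)=1+\sum_{1\le|\alpha|\le s+1}\|D^\alpha\rho\|_\rho^2 .
$$

Since the $Z_i$ span, $\mathcal E_s$ is comparable to $\|\rho\|_{H^s}^2$, with constants depending on $s$ and $\|\log\rho\|_\infty$.

We use the standard product estimate

$$
\|\nabla^af\,\nabla^bg\|_{L^2}\le C\big(\|f\|_\infty\|g\|_{H^r}+\|f\|_{H^r}\|g\|_\infty\big),\qquad a+b\le r,
$$

and the corresponding commutator and composition estimates [18, Chapter 13, §3].

**Lemma 3.2.** *For $s\ge s_0$, smooth positive solutions of (1.1) satisfy*

$$
\frac{d}{dt}\mathcal E_s+c\|\nabla p\|_{H^s}^2\le C\big(\|p\|_{C^2}\,\mathcal E_s+\|p\|_{H^{s+1}}\,\mathcal E_s^{1/2}\big). \tag{3.3}
$$

*The constants depend only on $s$, $\|\log\rho\|_{C^2}$ and $\|\log\rho_y^*\|_{C^{s+1}}$.*

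*Proof.* Write $P=p\circ\mathcal G$ and $\mu=\mathcal G_\sharp\rho$. We have

$$
D_i\operatorname{div}(fW)=\operatorname{div}\big((D_if)W+f[Z_i,W]\big),
$$

and $[Z_i,\nabla P]-\nabla(Z_iP)$ is a smooth tensor applied to $\nabla P$. Thus $g=D^\alpha\rho$ solves

$$
\partial_tg=\operatorname{div}\big(g\nabla P+\rho\nabla(Z^\alpha P)+V_\alpha\big).
$$

Here $V_\alpha$ is a combination, with smooth coefficients, of products $\nabla^a\rho\,\nabla^bP$ with $a\le s$, $1\le b\le s+1$ and $a+b\le s+2$. Terms with $a=0$ or $b=1$ are bounded directly. For the others, apply the product estimate to $\nabla\rho$ and $\nabla^2P$. This gives

$$
\|V_\alpha\|_{L^2}\le C\big(\|p\|_{H^{s+1}}+\|p\|_{C^2}\mathcal E_s^{1/2}\big).
$$

By (3.2), the leading term in (3.1) is $-\int\partial^\alpha\mu\,\partial^\alpha p$. Differentiating $\nabla\mu=\mu\nabla p+\mu\nabla\log\rho_y^*$ at most $s$ times gives

$$
\|\partial^\alpha\mu-\mu\,\partial^\alpha p\|_{L^2}\le C\mathcal E_s^{1/2}.
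$$

The leading term is therefore at most $-c\|\partial^\alpha p\|_{L^2}^2+C\|p\|_{H^{s+1}}\mathcal E_s^{1/2}$. Since $\|\partial_t\rho\|_\infty\le C\|p\|_{C^2}$, summing (3.1) over $\alpha$ proves (3.3). ∎

The next lemma supplies integrability in time. Put $q=\mu/\rho_y^*-1$.

**Lemma 3.3.** *Suppose $\|\log\rho\|_{H^{s_0}}\le R'$ on $[0,T]$. Let $s\ge s_0$ and $S=\sup_{[0,T]}\mathcal E_s^{1/2}$. Then*

$$
\|q(t)\|_{H^{s_0}}\le C\varepsilon_{s_0}e^{-ct},\qquad\int_0^Te^{ct}\|p\|_{H^{s+1}}\,dt\le C(\varepsilon_s+\varepsilon_{s_0}S),
$$

$$
S^2\le\mathcal E_s(\rho^0)+C(\varepsilon_sS+\varepsilon_{s_0}S^2). \tag{3.4}
$$

*The constants depend only on $s$, $R'$ and $\|\log\rho_y^*\|_{C^{s+1}}$.*

*Proof.* Pushing (1.1) forward gives

$$
\rho_y^*\,\partial_tq=\operatorname{div}(A\nabla q),\qquad A=\frac{\mathcal G_\sharp(\rho B)}{1+q}.
$$

The matrix $A$ is uniformly elliptic and bounded in $C^1$, and $\|A\|_{H^s}\le CS$. Since $\int q\rho_y^*=0$, Poincaré's inequality gives exponential decay of $\|q\|_{L^2}$. Differentiating the equation and using the commutator estimate gives

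$$
\frac{d}{dt}\|q\|_{H^s}^2+c\|q\|_{H^{s+1}}^2\le C\big(\|q\|_{H^s}^2+S^2\|\nabla q\|_\infty^2\big).
$$

For $s=s_0$, the right side is at most $C\|q\|_{H^{s_0}}^2$. Interpolation between $L^2$ and $H^{s_0+1}$ then proves the first claim.

For general $s$, interpolation and the first claim bound the right side by

$$
\tfrac c2\|q\|_{H^{s+1}}^2+CS^2\varepsilon_{s_0}^2e^{-2c_1t}
$$

for some $c_1>0$. For small $c_2>0$ it follows that

$$
\int_0^Te^{c_2t}\|q\|_{H^{s+1}}^2\,dt\le C(\varepsilon_s+\varepsilon_{s_0}S)^2 .
$$

Now $\|p\|_{H^{s+1}}\le C\|q\|_{H^{s+1}}$, so Cauchy–Schwarz proves the second claim. Finally, integrate (3.3), using $\|p\|_{C^2}\le C\|q\|_{H^{s_0}}$. ∎

*Proof for Theorem 3.1.* **Uniqueness.** For two solutions, $g=\rho'-\rho$ satisfies

$$
\partial_tg=\operatorname{div}\big(g\nabla P'+\rho\nabla(P'-P)\big).
$$

Moreover $\int g(P'-P)=\int(\mu'-\mu)(\log\mu'-\log\mu)\ge0$. Apply (3.1) and Gronwall's lemma.

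**Local existence.** Let $J$ be convolution with a periodic Gaussian on $\mathbb T^n$. Replace the potential by $P=(Jp)\circ\mathcal G$, where now $p=\log(J\mu/\rho_y^*)$. The velocity is then a Lipschitz function of $\rho$, from the $W_1$ metric to every $C^r$. The usual fixed-point argument along characteristics gives a global smooth positive solution.

The operator $J$ is symmetric, commutes with derivatives, and does not increase the norms used above. The proof of (3.3) therefore holds uniformly in $J$, with $J\mu$ in place of $\mu$. Young's inequality gives $\frac d{dt}\mathcal E_s\le C\mathcal E_s$, and $\log\rho$ changes along characteristics at rate at most $C\|p\|_{C^2}$.

Since $H^{s_0}\subset C^2$, we obtain uniform bounds in $H^{s_0}$, and then in every $H^s$, on an interval determined by $\|\log\rho^0\|_{H^{s_0}}$ and $\rho_y^*$. As $J$ tends to the identity, the Arzelà–Ascoli theorem yields a smooth solution of (1.1).

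**Small misfit.** Consider the conditions

$$
\mathcal E_{s_0}(\rho)\le2\mathcal E_{s_0}(\rho^0),\qquad\tfrac12\min\rho^0\le\rho\le2\max\rho^0 .
$$

While they hold, Lemma 3.3 applies with $R'$ depending only on $R$. For small $\varepsilon$, inequality (3.4) and $\int\|p\|_{C^2}\,dt\le C\varepsilon$ improve both conditions strictly. So they persist, and the solution is global.

For $s>s_0$, restart at a time when $\|q\|_{H^{s_0}}$ is small enough to absorb the last term of (3.4). This bounds $\mathcal E_s$ for all time. Finally,

$$
\|\partial_t\rho\|_{H^{s-1}}\le C\|\rho\|_{H^s}\|p\|_{H^{s+1}},
$$

so Lemma 3.3 gives exponential convergence. The limit fits the data because $q\to0$. ∎

The same estimates show that, when $\varepsilon_s$ is small enough, for all $t\le\infty$,

$$
\begin{gathered}
\mathcal E_s(\rho(t))\le(1+C\varepsilon_s)\,\mathcal E_s(\rho^0),\qquad\int_0^\infty\|p\|_{C^2}\,dt\le C\varepsilon_s,\\
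\|\rho(t)-\rho^0\|_{H^{s-1}}\le C\varepsilon_s\,\mathcal E_s(\rho^0).
\end{gathered} \tag{3.5}
$$

Both $C$ and the smallness threshold depend on $\rho^0$ only through $\|\log\rho^0\|_{H^{s_0}}$. This is what allows many runs in succession.

### 3.3. Slowly Varying Data

Call a path of diffeomorphisms $(g_\theta)_{0\le\theta\le1}$ with $g_0=\mathrm{id}$ *elementary* if its velocity is piecewise constant in $\theta$, with values of the form $\nabla(\varphi\circ\mathcal G)$, $\varphi\in C^\infty(\mathbb T^n)$.

**Proposition 3.4.** *Let $(g_\theta)$ be elementary, let $\rho\in\mathcal P_+(M)$, and put $\hat\rho_\theta=(g_\theta)_\sharp\rho$. Take a partition $(\theta_j)$ of $[0,1]$ containing the switching times. If its mesh is small, the successive runs from $\rho_0=\rho$ with data $\mathcal G_\sharp\hat\rho_{\theta_j}$ exist. Their limits satisfy $\rho_j-\hat\rho_{\theta_j}\to0$ in $C^\infty$, uniformly in $j$, as the mesh tends to zero.*

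*Proof.* Write $\hat\rho_j=\hat\rho_{\theta_j}$, $d_j=\rho_j-\hat\rho_j$ and $\tau_j=\theta_{j+1}-\theta_j$. Suppose inductively that

$$
\|\log\rho_i\|_{H^{s_0}}\le1+\sup_\theta\|\log\hat\rho_\theta\|_{H^{s_0}}\qquad(i\le j).
$$

Since $\mathcal G_\sharp d_j=0$, the next run starts with misfit $O(\tau_j)$ in every norm. It therefore exists. By (3.5), $\rho_{j+1}$ is bounded in any given $H^s$, independently of $j$ and of the sufficiently fine partition.

Let $\Psi=\int_0^\infty p\circ\mathcal G\,dt$ for this run, so $\|\Psi\|_{C^2}\le C\tau_j$. During the run, $\rho(t)-\rho_j=O(\tau_j)$ in $L^2$. Hence, in $H^{-1}$,

$$
\rho_{j+1}=\rho_j+\operatorname{div}(\rho_j\nabla\Psi)+O(\tau_j^2),\qquad\hat\rho_{j+1}=\hat\rho_j+\operatorname{div}(\hat\rho_j\nabla\Phi)+O(\tau_j^2),
$$

where $\Phi$ is also a function of $\mathcal G$. Subtracting gives

$$
d_{j+1}=\big(e^{-\nabla\Psi}\big)_\sharp d_j+\operatorname{div}\big(\hat\rho_j\nabla(\Psi-\Phi)\big)+O(\tau_j^2).
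$$

Here $e^Z$ denotes the time-one flow of $Z$, and we used that $d_j$ is bounded in $C^1$.

The middle term is orthogonal to $d_{j+1}$ in the inner product of $\|\cdot\|_{\hat\rho_j}$, because $\mathcal G_\sharp d_{j+1}=0$. The map $e^{-\nabla\Psi}$ is $O(\tau_j)$-close to the identity in $C^1$, and $\hat\rho_{j+1}/\hat\rho_j=1+O(\tau_j)$. Therefore

$$
\|d_{j+1}\|_{\hat\rho_{j+1}}\le(1+C\tau_j)\|d_j\|_{\hat\rho_j}+C\tau_j^2 .
$$

It follows that $\|d_{j+1}\|_{H^{-1}}\le C\max_i\tau_i$. Interpolation with the $H^{s_0+1}$ bound closes the induction. Interpolation with the higher bounds gives convergence in $C^\infty$. ∎

## 4. Memory Results for Nonlinear Push-Forward Operators

### 4.1. Deterministic Case

A single parameter under gradient descent moves along combinations of the $X_i$. It is thus a trajectory of the control system

$$
\dot u=\sum_ic_i(t)X_i(u),\qquad y=\mathcal G(u), \tag{4.1}
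$$

and its path is the horizontal lift of the path of its output.

Let $H$ be the group generated by the flows of $k^{\mathrm h}$, for constant $k\in\mathbb R^n$. Its elements move parameters along lifts of polygonal data paths. Call $u$ and $u'$ *twins* if

$$
\mathcal G(u)=\mathcal G(u')\quad\text{and}\quad B(hu)=B(hu')\ \text{ for all }h\in H.
$$

We will also use two conditions of the classical controllability and observability type for (4.1); compare [9].

- **(C)** The $X_i$ and their iterated brackets span every tangent space.
- **(O)** Finitely many of the functions $\cos\mathcal G_i$, $\sin\mathcal G_i$ and $X_{i_1}\cdots X_{i_r}B_{jl}$, $r\ge0$, embed $M$ in a Euclidean space.

A linear map between flat tori satisfies neither.

### 4.2. Stochastic Case: Generic Maps

**Theorem 4.1.** *Conditions (C) and (O) hold on an open dense set of submersions in the $C^\infty$ topology. Assume them, and let $\rho,\rho'\in\mathcal P_+(M)$ satisfy $\mathcal G_\sharp\rho=\mathcal G_\sharp\rho'=\rho_y^*$. For any $C^\infty$ neighborhoods $\mathcal U$ of $\rho_y^*$ and $\mathcal V$ of $\rho'$, there is a reconstruction from $\rho$ that lies in $\mathcal V$, uses only data in $\mathcal U$, and ends with the data $\rho_y^*$.*

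**Corollary 4.2.** *Under (C) and (O), every $C^\infty$-continuous functional on $\mathcal P_+(M)$ that is conserved by all runs is constant.*

Let $\mathfrak L$ be the $C^\infty$ closure of the Lie algebra generated by the fields $\nabla(\varphi\circ\mathcal G)$. The generators have coefficients that depend only on the output. The first lemma shows that their brackets supply many other coefficients.

**Lemma 4.3.** *For every submersion $\mathcal G$ there is a closed subalgebra $\mathcal S\subset C^\infty(M)$ with the following properties:*

- *it contains the entries of $B$ and all smooth functions of $\mathcal G$;*
- *it is invariant under each $X_i$;*
- *$aX_i\in\mathfrak L$ for all $a\in\mathcal S$ and all $i$.*

*In particular, $a(B)\,w^{\mathrm h}\in\mathfrak L$ for every smooth function $a$ and every smooth vector field $w$ on $\mathbb T^n$.*

*Proof.* Call a field $Z$ *free* if $(\chi\circ\mathcal G)Z\in\mathfrak L$ for all $\chi\in C^\infty(\mathbb T^n)$. Free fields form a closed subspace. Write

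$$
X_k=\sum_ik_iX_i,\qquad B(k,l)=k\cdot Bl,\qquad E_k=e^{\mathrm ik\cdot\mathcal G}\quad(k\in\mathbb Z^n\text{ in the last case}).
$$

The complexification of $\mathfrak L$ contains $E_kX_k$. It therefore contains

$$
[E_kX_k,\,E_{j-k}X_{j-k}]=E_j\Big([X_k,X_j]+\mathrm iB(k,j-k)\,(X_j-2X_k)\Big).
$$

For fixed $j$ this is a polynomial in $k\in\mathbb Z^n$, so each of its coefficients lies in the same space. Its cubic part is $2\mathrm iE_jB(k,k)X_k$. Since $j$ is arbitrary, $B(k,k)X_k$ is free for every $k\in\mathbb R^n$.

Similarly, let $Z,Z'$ be free and take the part of $[E_{j-l}Z,E_lZ']$ that is linear in $l$. We find that

$$
\big(l\cdot d\mathcal G(Z)\big)Z'+\big(l\cdot d\mathcal G(Z')\big)Z\quad\text{is free for all }l\in\mathbb R^n. \tag{4.2}
$$

Fix $k\ne0$. Let $\mathcal S_k=\{a:aX_k\text{ is free}\}$ and $b=B(k,k)>0$. We know that $b\in\mathcal S_k$, and (4.2) gives

$$
aa'B(k,l)\in\mathcal S_k\qquad(a,a'\in\mathcal S_k). \tag{4.3}
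$$

Thus $\mathcal S_k$ contains all odd powers of $b$. Approximating $t^{-1/2}$ by polynomials in $C^\infty$, near the range of $b^2$, gives $1\in\mathcal S_k$.

Taking $a'=1$ in (4.3) now shows that $\mathcal S_k$ is stable under multiplication by $b$, and hence by $1/b$. By (4.3) again, it is a closed algebra containing every $B(k,l)$. By its definition it also contains the smooth functions of $\mathcal G$.

Next take $a\in\mathcal S_k$ and $k'\neq0$, and apply (4.2) to $Z=(a/b)X_k$, $Z'=X_{k'}$ and $l=k$. The field

$$
aX_{k'}+\frac{aB(k,k')}{b}X_k
$$

is free, and so is its second term. Hence $a\in\mathcal S_{k'}$. The algebra $\mathcal S=\mathcal S_k$ is therefore independent of $k$, and contains all entries of $B$.

For $a\in\mathcal S$ and $\chi$ a smooth function of $\mathcal G$, we have $X_k\chi\in\mathcal S$ and

$$
\chi(X_ka)X_k=[X_k,\chi aX_k]-a(X_k\chi)X_k\in\mathfrak L .
$$

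So $X_ka\in\mathcal S$. Finally, polynomial approximation shows that smooth functions of finitely many elements of $\mathcal S$ belong to $\mathcal S$. This applies to the entries of $a(B)B^{-1}$. ∎

The second lemma converts fields in $\mathfrak L$ into sequences of data.

**Lemma 4.4.** *Let $(g_\theta)$ be a path from the identity with piecewise continuous velocity in $\mathfrak L$. Then it is a limit of elementary paths, in $C^\infty$ and uniformly in $\theta$.*

*Moreover, let $\rho\in\mathcal P_+(M)$ and $\mu_\theta=\mathcal G_\sharp(g_\theta)_\sharp\rho$. Then $(g_1)_\sharp\rho$ is a $C^\infty$ limit of reconstructions from $\rho$ that end with the data $\mu_1$ and use only data in any prescribed neighborhood of $\{\mu_\theta:0\le\theta\le1\}$.*

*Proof.* The first assertion is standard, and is proved in Appendix A. Apply Proposition 3.4 to the approximating elementary paths. This gives reconstructions converging to $(g_1)_\sharp\rho$, with data in the prescribed neighborhood. Append one run with data $\mu_1$. By Theorem 3.1 and (3.5), it eventually exists and its effect tends to zero in every norm. ∎

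*Proof for Theorem 4.1 and Corollary 4.2.* Under (O), Lemma 4.3 gives $\mathcal S=C^\infty(M)$. The identity

$$
a[X_i,Z]=[X_i,aZ]-(X_ia)Z
$$

then shows by induction that $\mathfrak L$ contains all smooth multiples of all iterated brackets. Under (C), it consequently contains every smooth vector field.

Following Moser [15], put $\rho_\theta=(1-\theta)\rho+\theta\rho'$. The flow of $\nabla\Delta^{-1}(\rho-\rho')/\rho_\theta$ carries $\rho$ to $\rho_\theta$. Every $\rho_\theta$ has the data distribution $\rho_y^*$, so Lemma 4.4 gives the required reconstruction. Without the restriction on the data, the same argument joins any two elements of $\mathcal P_+(M)$. This proves the corollary.

Both conditions are open because $M$ is compact. For density we use the jet and multijet transversality theorems [8, Chapter II, §4]. They imply that, for a residual set of maps, the jet avoids a given submanifold of codimension greater than $m$. Likewise, the pair of jets at distinct points avoids a given submanifold of codimension greater than $2m$.

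Put $c_r=X_1^rB_{11}$ for $1\le r\le2m+1$. Identifying vectors with covectors, induction gives

$$
\begin{aligned}
c_r&=2\nabla^{r+1}\mathcal G_1(X_1,\dots,X_1)+\cdots,\\
dc_r&=2\nabla^{r+2}\mathcal G_1(X_1,\dots,X_1,\cdot)+\cdots,\\
\operatorname{ad}_{X_1}^rX_2&=\nabla^{r+1}\mathcal G_2(X_1,\dots,X_1,\cdot)+\cdots.
\end{aligned}
$$

In each line, the omitted terms contain only lower derivatives of the displayed component of $\mathcal G$. Since $X_1\ne0$, the displayed term can be assigned any value by varying the highest derivative. Each of the three families, indexed by $r$, therefore depends submersively on the jet.

The rank strata on which $2m+1$ vectors fail to span $\mathbb R^m$ have codimension at least $m+2$. Generically, then, the brackets span everywhere and $(c_r)_r$ is an immersion. Equality of all $c_r$ at two distinct points has codimension $2m+1$, so generically this immersion is injective. ∎

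### 4.3. Stochastic Case: Arbitrary Maps

We now drop (C) and (O). Let $H_0\subset H$ be the countable dense subgroup given by polygons with rational increments. Let $\mathcal F$ be the $\sigma$-algebra generated by $\mathcal G$ and the functions $B\circ h$, $h\in H_0$.

For $\rho\in\mathcal P_+(M)$, write $\rho^{[u]}$ for its conditional distribution given $\mathcal F$. For almost every $u$, this measure is carried by the twins of $u$. Define $\mathcal K(\rho)$ as the set of probability measures $\rho'$ on $M$ satisfying

$$
\int F\,d\rho'\le\int\Big(\sup_{h\in H}\int F\circ h\,d\rho^{[u]}\Big)\,d\rho(u)\qquad\text{for all }F\in C(M). \tag{4.4}
$$

**Theorem 4.5.** *Let $\mathcal G$ be any smooth submersion, let $\rho\in\mathcal P_+(M)$, and put $\rho_y^*=\mathcal G_\sharp\rho$.*

1. *The $W_2$ closure of the reconstructions from $\rho$ is $\mathcal K(\rho)$.*
2. *The closure of those that end with the data $\rho_y^*$ is $\{\rho'\in\mathcal K(\rho):\mathcal G_\sharp\rho'=\rho_y^*\}$.*
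3. *If $M$, its metric and $\mathcal G$ are real-analytic, part 2 remains true when all data are confined to any given $C^\infty$ neighborhood of $\rho_y^*$.*

In words, each class of twins must follow a common data path, and up to closure this is the only restriction. We prove the two inclusions separately.

Let $\mathsf D$ be the $C^\infty$ closure of the group generated by the flows of the fields $\nabla(\varphi\circ\mathcal G)$. By Lemma 4.4 it contains the flows of all fields in $\mathfrak L$. In particular it contains $H$.

**Lemma 4.6.** *For every $g\in\mathsf D$, we have $g_\sharp\rho\in\mathcal K(\rho)$.*

*Proof.* Since $\mathcal K(\rho)$ is closed, we may take $g=g_1$ for an elementary path. The curve $u(\theta)=g_\theta u$ is the horizontal lift of $y(\theta)=\mathcal G(u(\theta))$, and $\dot y=B(u)\nabla\varphi(y)$.

Let $u'(\theta)$ be the lift of the same data path from a twin $u'$ of $u$. Approximating $y$ by inscribed polygons gives $B(u'(\theta))=B(u(\theta))$. Hence

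$$
\dot u'=\sum_i\big(B(u')^{-1}\dot y\big)_iX_i(u')=\nabla(\varphi\circ\mathcal G)(u'),
$$

so $u'(\theta)=g_\theta u'$. On each class of twins, $g$ is therefore a uniform limit of elements of $H$. Integrating first against $\rho^{[u]}$ gives (4.4). ∎

**Lemma 4.7.** *Let $h_1,\dots,h_J\in H$, and let $j:M\to\{1,\dots,J\}$ be $\mathcal F$-measurable. Then $u\mapsto h_{j(u)}(u)$ is a limit in $\rho$-measure of elements of $\mathsf D$.*

*Proof.* Let $\mathsf T$ be the smallest class of maps that contains $\mathsf D$ and is closed under pointwise sequential limits. Every member of $\mathsf T$ is a limit in $\rho$-measure of elements of $\mathsf D$.

The class $\mathsf T$ is closed under composition. Indeed, continuity and minimality first give $g\circ\mathsf T\subset\mathsf T$ for $g\in\mathsf D$. For fixed $T\in\mathsf T$, the class $\{T':T'\circ T\in\mathsf T\}$ then contains $\mathsf D$ and is closed under pointwise limits.

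We construct three operations in $\mathsf T$, using the fields of Lemma 4.3.

**Collapse.** Take finitely many disjoint small open cubes or balls $Q\subset\mathbb T^n$, with centers $y_Q$. Let

$$
w(y)=\sum_Q\chi_Q(y)(y_Q-y),
$$

where $\chi_Q$ is smooth, positive on $Q$, and zero elsewhere. The pointwise limit of $e^{tw^{\mathrm h}}$ as $t\to\infty$ moves each point over $Q$ along the lift of the segment to $y_Q$. It fixes all other points. With a fine grid of cubes, this puts almost every point over a finite set, with uniformly small displacement.

**Split.** Let $Y\subset\mathbb T^n$ be finite and let $O$ be an open set of matrices. Choose a smooth function $0\le a\le1$ with $\{a>0\}=O$, and a small $\eta>0$. The time-$\eta$ flow of $a(B)e_1^{\mathrm h}$ fixes $u$ if $B(u)\notin O$. Otherwise it advances the output in direction $e_1$ by an amount in $(0,\eta]$.

Now collapse the open balls of radius $\eta$ centered at $y+\eta e_1$, $y\in Y$. On $\mathcal G^{-1}(Y)$, the combined map is

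$$
u\longmapsto\begin{cases}e^{\eta e_1^{\mathrm h}}u,&B(u)\in O,\\ u,&B(u)\notin O.\end{cases}
$$

Every $h\in H$ covers a translation of $\mathbb T^n$. We can therefore perform this operation over the translate of $Y$ and conjugate by $h$, which splits according to whether $B(hu)\in O$. The new output again takes finitely many values. It determines both the old output and the result of the test. The displacement tends uniformly to zero with $\eta$.

**Carry.** Let $Y$ be finite, $y\in Y$ and $h\in H$. Since $n\ge2$, an arbitrarily small perturbation of the polygon defining $h$, started at $y$, avoids $Y\setminus\{y\}$. For each edge, with increment $k$, use the flow of $(\chi k)^{\mathrm h}$, where $\chi=1$ on the edge and $\chi=0$ on $Y\setminus\{y\}$. The resulting element of $\mathsf D$ approximates $h$ uniformly over $y$ and fixes the fibers over $Y\setminus\{y\}$. Repeating this, we can apply a separately chosen element of $H$ to each fiber over $Y$, with arbitrarily small error.

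We now combine the operations. The $\sigma$-algebra $\mathcal F$ is generated by countably many sets $\{\mathcal G\in Q\}$ and $\{B\circ h\in O\}$ with $\rho$-null boundaries. For the latter, take half-spaces $O$ whose thresholds are not atoms of the corresponding matrix entry. Off a set of arbitrarily small measure, $j$ is a function of finitely many of these tests.

Collapse a fine grid, and then split by each of the tests involving $B$. Call the composition $T$. All displacements can be made uniformly small. Because the boundaries are null, the tests at the displaced points agree with the tests at $u$, except on a set of small measure. Thus, off a set of small measure, $j(u)$ is a function of the finitely valued output $\mathcal G(Tu)$. Carrying each fiber by the corresponding $h_j$ completes the approximation. ∎

*Proof for Theorem 4.5.* **Part 1.** The flow map of a run over a finite time interval belongs to $\mathsf D$. The $W_2$ closure of the orbit $\mathsf D_\sharp\rho$ is invariant under $\mathsf D$, so it contains every reconstruction. By Proposition 3.4, reconstructions are dense in it. By Lemma 4.6, it is contained in $\mathcal K(\rho)$.

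For the reverse inclusion, consider the measures

$$
\sum_{j=1}^J(h_j)_\sharp(a_j\rho), \tag{4.5}
$$

where $h_j\in H$ and the $a_j\ge0$ are simple $\mathcal F$-measurable functions with sum one. They form a convex set. The supremum of $\int F$ over this set is the right side of (4.4): choose at each $u$ the best of the first $J$ elements of $H_0$, and let $J\to\infty$. By the Hahn–Banach theorem, the set is dense in $\mathcal K(\rho)$.

Given (4.5) and an integer $N$, define the $\mathcal F$-measurable index $j_N(u)=j$ by

$$
a_1(u)+\dots+a_{j-1}(u)\le\operatorname{frac}\big(N\mathcal G_1(u)/2\pi\big)<a_1(u)+\dots+a_j(u).
$$

The map $\mathcal G_1$ sends absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\mathbf 1_{\{j_N=j\}}\to a_j$ weak-$*$ in $L^\infty(\rho)$. So (4.5) is the limit of the push-forwards of $\rho$ by the maps $u\mapsto h_{j_N(u)}(u)$. Lemma 4.7 places these in the closure of the orbit.

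**Part 2.** One inclusion is clear. For $\mu\in\mathcal P_+(\mathbb T^n)$, let $\kappa[\mu]$ be the time-one flow of $w_r^{\mathrm h}$, where

$$
w_r=\frac{\nabla\Delta^{-1}(\mu-\rho_y^*)}{(1-r)\mu+r\rho_y^*},\qquad0\le r\le1 .
$$

It takes any density with output $\mu$ to one with output $\rho_y^*$. Its mean displacement is at most $C\|\nabla\Delta^{-1}(\mu-\rho_y^*)\|_{L^1}$. This tends to zero as $\mu\to\rho_y^*$ weakly, since $\nabla\Delta^{-1}$ is convolution with an integrable kernel.

Now let $\rho'\in\mathcal K(\rho)$ have output $\rho_y^*$. Choose an elementary path with $(g_1)_\sharp\rho$ close to $\rho'$, and let $\mu_\theta$ be its outputs. Then $(\kappa[\mu_1]\circ g_1)_\sharp\rho$ is still close to $\rho'$ and has output $\rho_y^*$. Apply Lemma 4.4 to the concatenated path.

**Part 3.** We first show that $g_*\mathfrak L\subset\mathfrak L$ for $g\in\mathsf D$. The Lie algebra generated with trigonometric polynomials $\varphi$ is dense in $\mathfrak L$ and consists of analytic fields. Take two such fields $X,Z$ and a continuous linear functional $\ell$ vanishing on $\mathfrak L$. The function $t\mapsto\ell\big((e^{tX})_*Z\big)$ is analytic on $\mathbb R$, and all its derivatives vanish at zero. So it vanishes identically. The Hahn–Banach theorem and continuity give the claim.

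Replace the concatenated path of part 2 by $\kappa[\mu_\theta]\circ g_\theta$. This path has the same endpoints, and its output equals $\rho_y^*$ for every $\theta$. Its velocity is

$$
\kappa[\mu_\theta]_*\big(\partial_\theta g_\theta\circ g_\theta^{-1}\big)+\int_0^1(\kappa_{\theta;r\to1})_*\,\partial_\theta w_{\theta,r}^{\mathrm h}\,dr .
$$

Here $w_{\theta,r}$ is the field above for $\mu=\mu_\theta$, and $\kappa_{\theta;r\to1}$ is its lifted flow from time $r$ to time $1$. Both terms belong to $\mathfrak L$ by the claim. Lemma 4.4 finishes the proof. ∎

## 5. Examples

### 5.1. Linear Push-Forward Map

Let $M=\mathbb T^n\times\mathbb T^{m-n}$ be flat and $\mathcal G(y,\tilde y)=y$. This is the periodic version of the under-determined problem in [13]. The group $H$ consists of translations in $y$, and all points of a fiber are twins.

Let $(Y,\tilde Y)$ have law $\rho$. Then

$$
\mathcal K(\rho)=\big\{\operatorname{Law}(Y',\tilde Y):\ Y'\text{ and }\tilde Y\text{ are conditionally independent given }Y\big\}.
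$$

Indeed, the measures (4.5) are those for which $Y'-Y$ takes finitely many values, and these are dense in the set on the right. That set is closed, because the joint laws of $(Y,Y')$ form a compact set and $y\mapsto\rho(\cdot\,|\,y)$ is continuous.

Thus $\mathcal K(\rho)$ consists of the garblings of the initial guess in the sense of Blackwell [5]. The law of $\tilde Y$ is retained, as in [13]. In addition, the mutual information between the two coordinates cannot increase.

If the coordinates are initially independent, restoring the data always restores the reconstruction. Otherwise, arbitrarily small loops of data can bring it arbitrarily close to the product of its marginals, which is a different solution. So the linear stochastic problem depends on the history of the data, although the linear deterministic problem does not.

### 5.2. A Preconditioned Flow

Keep the same map with $n=2$ and $m=3$, but use the metric $dy\cdot B(\tilde y)^{-1}dy+d\tilde y^2$, where

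$$
B(\tilde y)=I+\frac12\begin{pmatrix}\cos\tilde y&\sin\tilde y\\ \sin\tilde y&-\cos\tilde y\end{pmatrix}.
$$

The group $H$ is unchanged, but distinct points are no longer twins. Condition (4.4) becomes

$$
\int F\,d\rho'\le\int\max_{y'}F(y',\tilde y)\,d\rho(y,\tilde y).
$$

This holds for all $F$ exactly when $\rho'$ and $\rho$ have the same $\tilde y$ marginal. Here the marginal found in [13] is all that is remembered. The first two examples show that $H$ alone does not determine the memory.

### 5.3. A Nearly Linear Map

On the flat torus $\mathbb T^3$, take

$$
\mathcal G(u)=(u_1+\epsilon\cos u_3,\ u_2+\epsilon\sin u_3),\qquad\epsilon\ne0 .
$$

Then $X_1=\partial_1-\epsilon\sin u_3\,\partial_3$ and $X_2=\partial_2+\epsilon\cos u_3\,\partial_3$. Their bracket is $\epsilon^2\partial_3$, so (C) holds.

The functions $c=\cos2u_3$ and $s=\sin2u_3$ are affine in the entries of $B$, and

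$$
sX_1c-cX_1s=2\epsilon\sin u_3,\qquad cX_2s-sX_2c=2\epsilon\cos u_3 .
$$

Together with $\mathcal G$, these recover $u$ smoothly, so (O) holds. At $\epsilon=0$ every run conserves the law of $u_3$. For every $\epsilon\ne0$, Corollary 4.2 shows that no nonconstant continuous quantity is conserved.

## 6. Conclusion and Discussions

Up to closure, the memory of the flow (1.1) is determined by two deterministic objects: the lifts of data paths, and the classes of parameters whose mobilities agree along all such paths. For linear maps this gives Blackwell's order. For generic maps it gives no restriction, so the initial guess provides no regularization that survives all sequences of warm starts.

The results have several limits. They concern the exact flow on compact spaces, for maps without critical points, and do not cover the kernel-based particle method of [13]. The sequences of data are designed, and we give no bound on their length. The effect of random revisions remains open. So does the classification for $n=1$, where Section 3 still applies but the carrying step of Lemma 4.7 fails.

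## Appendix A. Approximation by Elementary Paths

Call a path *approximable* if it is a limit of elementary paths, in $C^\infty$ and uniformly in $\theta$. This class is closed under concatenation and under such limits. Let $\mathfrak L'$ be the set of fields $Z$ for which $(e^{\theta\lambda Z})_\theta$ is approximable for every $\lambda\in\mathbb R$. It is closed, invariant under scalar multiplication, and contains the generators of $\mathfrak L$.

Let $X,Z\in\mathfrak L'$. Following $X$ and then $Z$, each for time $1/N$, gives $e^{(X+Z)/N}$ up to $O(N^{-2})$. Following $X,Z,-X,-Z$, each for time $N^{-1/2}$, gives $e^{[X,Z]/N}$ up to $O(N^{-3/2})$. These estimates hold in every $C^r$, and within each block the map stays $O(N^{-1/2})$-close to the identity.

Repeat each block $N$ times. The discrete Gronwall lemma, applied to the induced flows on $r$-jets, gives uniform convergence in $C^r$ to the flows of $X+Z$ and $[X,Z]$. Thus $\mathfrak L'$ is a closed Lie algebra, and it contains $\mathfrak L$. A piecewise continuous velocity in $\mathfrak L$ is handled by piecewise constant approximation. ∎
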